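# Information Capacity of Sensor Nodes with Deterministic Periodic Harvest and a Leaky Energy Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an energy harvesting node on an AWGN channel whose infinite buffer leaks a fixed amount of energy per slot. Rajesh, Sharma and Viswanath achieve the Gaussian rate whose power is the mean stored harvest minus the leakage. For lossless charging, their conjecture says that this rate is the capacity. We bound how far it can be improved when the harvest is deterministic and periodic, which includes a constant harvest. The rate is strictly below capacity at every SNR and every positive leakage smaller than the mean stored harvest, so the conjecture is false. As the leakage tends to zero, the gap lies between two powers of the leakage. Both exponents exceed one, and both are within absolute constant factors of $\sqrt{1+\mathrm{SNR}}$.

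## I. Introduction

An energy buffer lets a sensor node spend its harvest when the codeword needs it. With an ideal buffer, the node does as well as a transmitter with only an average power constraint. Real buffers leak. However, an empty buffer has nothing to leak, so a codeword that empties the buffer often has more energy at its disposal. Such codewords are atypical for a Gaussian codebook, and it is not clear whether the energy gained is worth the entropy lost.

Suppose that a fraction $\beta_1$ of a harvest with mean $\bar Y$ is stored, that $\beta_2<\beta_1\bar Y$ leaks per slot, and that the noise variance is $\sigma^2$. Rajesh, Sharma and Viswanath [1] achieve
$$R_{HSU}=\frac12\log\Big(1+\frac{\beta_1\bar Y-\beta_2}{\sigma^2}\Big)$$
in the *Harvest-Store-Use* (HSU) architecture. They also conjecture a capacity formula for the *Harvest-Use-Store* (HUS) architecture. For $\beta_1=1$ that formula equals $R_{HSU}$.

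We study the HSU capacity $C$ for deterministic periodic harvests. Put $\mathsf{snr}=\beta_1\bar Y/\sigma^2$. We show that for $0<\beta_2\le\beta_1\bar Y/2$,
$$c_1\,\beta_2^{\,K\sqrt{1+\mathsf{snr}}}\ \le\ C-R_{HSU}\ \le\ c_2\,\beta_2^{\,\gamma},\qquad \gamma>1,\quad \gamma\ge\frac{\sqrt{1+\mathsf{snr}}}{K}.\tag{1}$$
Here $K$ is an absolute constant, and $c_1,c_2>0$ and $\gamma$ do not depend on $\beta_2$. For $\beta_1=1$ the same holds for HUS. Thus $R_{HSU}$ is always correct to first order in the leakage, and to any prescribed order if the SNR is large enough. It is never exact.

We next describe the related work. The capacity with an ideal infinite buffer was found in [1] and [3]. The longer version [2] of [1] lists the capacity with an imperfect buffer as open. Both [1] and [2] note that bypassing the buffer can beat $R_{HSU}$ for some parameters. For a constant harvest and $\beta_1=1$, this does not help when the leakage is small. The best earlier converse that we know is the capacity without leakage, which leaves a gap linear in $\beta_2$. Finite buffers without leakage are studied in [4] for a constant harvest and in [5] for a random one. Leakage and charging loss are treated as throughput problems in [6] and [7]. In particular, [6] already exploits the fact that an empty buffer does not leak. Those two papers take the rate to be a given function of power and do not constrain individual symbols.

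Our proofs borrow several ideas. Hiding a structure at a random location, and verifying this by a second moment, is standard in detection theory ([8], [9]). The sensitivity of Brownian minima and hitting times to noise appears in [10] and [11], and the wedge exponent that we use is due to Spitzer [12]. The converse is a duality bound in the sense of [13]. Its test function is related to the boundary correction for a restricted normal mean in [14].

Section II gives the model. Section III proves the lower bound in (1), and Section IV proves the upper bound. Section V concludes.

## II. Model and notation

The channel is $W_k=X_k+N_k$ with $N_k$ iid $\mathcal N(0,\sigma^2)$. The harvest $Y_k\ge0$ is deterministic and periodic with mean $\bar Y>0$. As in [1], the buffer evolves as
$$E_{k+1}=(E_k-X_k^2-\beta_2)^++\beta_1Y_k,\qquad X_k^2\le E_k,$$
from a finite initial energy. The capacity $C$ is the supremum of the rates achievable with vanishing error probability by codes whose codewords all obey this constraint. Logarithms are natural. All block lengths are multiples of the period.

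We measure energy in units of $P=\beta_1\bar Y-\beta_2>0$, and put
$$b=\frac{\beta_2}{P},\quad \nu^2=\frac{\sigma^2}{P},\quad y_k=\frac{\beta_1Y_{k-1}-\beta_2}{P},\quad B_k=\frac{(E_k-X_k^2-\beta_2)^+}{P}.$$
From now on inputs, outputs and noise are divided by $\sqrt P$. The sequence $y_k$ has mean one, and the model becomes
$$B_k=B_{k-1}+y_k-x_k^2+\lambda_k,\qquad \lambda_k=(x_k^2-y_k-B_{k-1})^+\le b.\tag{2}$$
For $\beta_1=1$, the HUS recursion of [1] is $E_{k+1}=(E_k+Y_k-X_k^2-\beta_2)^+$ with $X_k^2\le E_k+Y_k$. This is also (2), with $B_k=E_{k+1}/P$ and the harvest index shifted by one.

We call $B_k$ the *level* and $\lambda_k$ the *saving*, since it is the leakage avoided at time $k$. It is positive only if $B_k=0$. A word that is feasible from one initial level is feasible from every higher one. The *walk* of $x$ is $S_k=\sum_{i\le k}(y_i-x_i^2)$. The total saving $\Lambda_n=\sum_{k\le n}\lambda_k$ satisfies
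$$\Lambda_n=\Big(-B_0-\min_{0\le k\le n}S_k\Big)^+,\qquad \|x\|^2=n+B_0-B_n+\Lambda_n.\tag{3}$$

Unless stated otherwise, $\beta_2\le\beta_1\bar Y/2$. Then $b\le1$, $b$ is comparable to $\beta_2$, and $1/\mathsf{snr}\le\nu^2\le2/\mathsf{snr}$. We write $A$ for positive absolute constants, and $c$ for positive constants that may depend on $\{Y_k\},\beta_1,\sigma^2$ but not on $\beta_2$. Both may change from line to line.

Let $Q=\mathcal N(0,1+\nu^2)$ and $\varepsilon^2=\nu^2/(1+\nu^2)\ge1/(1+\mathsf{snr})$. A *density* on $\mathbb R^n$ will be relative to the standard Gaussian measure when it describes an input. Let $(X_i,X_i')$ be iid standard Gaussian pairs with correlation $\varrho=1-\varepsilon^2$, and put $M(f)=E[f(X)f(X')]$.

**Lemma 1** For every bounded input $X^n$,
$$I(X^n;W^n)=nR_{HSU}+\frac{E\|X^n\|^2-n}{2(1+\nu^2)}-D(P_{W^n}\|Q^n).\tag{4}$$
If the input has density $f$, then $D(P_{W^n}\|Q^n)\le\log M(f)$.

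**Proof:** We have $D(\mathcal N(x,\nu^2)\|Q)=R_{HSU}+(x^2-1)/(2+2\nu^2)$, which gives (4). Next, $dP_{W^n}/dQ^n=E[f(X)|W^n]$, computed for a standard Gaussian input $X$. Two conditionally independent copies of $X$ given $W^n$ have correlation $\varrho$. Hence this likelihood ratio has second moment $M(f)$, and Jensen's inequality applies. ∎

By (3), (4) and Fano's inequality, $C-R_{HSU}\le b/2$.

## III. Achievable Rate with Leakage

By (4), we need inputs with a large saving whose output divergence stays bounded. We build them recursively. Each step places two words of the previous step at random positions in a longer word, at nearly equal depths. This almost doubles the saving. Noise hides the position of the minimum of a walk, and so the divergence does not accumulate.

Let $S,S'$ be the walks of $X,X'$ on $[0,gL]$. The *reversal* of $S$ is $k\mapsto S_{gL-k}-S_{gL}$. A walk *survives* if it stays at or above $-2\sqrt L$.

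**Lemma 2** For every $m$ there is $L_0$, independent of $\beta_2$, such that the following hold for $L\ge L_0$, integers $1\le g\le m$, levels $u,v\in[\sqrt L/2,2\sqrt L]$ and $0<h\le1$.

(a) $P[S\text{ survives}]\le Ag^{-1/2}$ and $P[S\text{ and }S'\text{ survive}]\le Ag^{-1/2-\varepsilon/(2\pi)}$.

(b) $P[S\text{ and the reversal of }S'\text{ survive}]\le Ag^{-1}(\varepsilon+g^{-1/2})$.

(c) The Lebesgue densities of $S_{gL}$ and $(S_{gL},S'_{gL})$ are at most $A/\sqrt{gL}$ and $A/(\varepsilon gL)$.

(d) $P[u+S\ge0\text{ throughout},\ u+S_{gL}\in[v,v+h]]\ge h/(Ag^{3/2}\sqrt L)$.

(e) If $g\ge m/4$, then $P[u+S\ge0\text{ throughout},\ u+S_{gL}\in[\sqrt{mL},\frac32\sqrt{mL}]]\ge1/(A\sqrt m)$.

Parts (a) and (e) also hold for the reversals.

**Proof:** By Donsker's theorem, $(S_{tL},S'_{tL})/\sqrt{2L}$ converges to a pair $(Z,Z')$ of standard Brownian motions with correlation $\varrho^2$. This also holds when $\varrho$ varies along a convergent sequence. There are finitely many $g$, and $\varrho,u/\sqrt L,v/\sqrt L$ range over compact sets. So it suffices to prove (a), (b) and (e) in the limit. The reflection principle gives (e) and the first bound in (a).

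For the second bound in (a), a linear map turns $(Z,Z')$ into a standard planar Brownian motion. It starts within distance $A$ of the apex of a wedge of angle $\pi-\arccos\varrho^2$, and must stay in that wedge. Put $\kappa=\pi/(\pi-\arccos\varrho^2)\in[1+\varepsilon/\pi,2]$. Let $\rho$ be the largest distance from the apex before exit. Mapping the wedge conformally onto a half plane gives $P[\rho\ge z]\le Az^{-\kappa}$. Let $T$ be the time of exit from the wedge or of reaching distance $\sqrt g$, whichever is earlier. The Burkholder–Davis–Gundy inequality gives $ET^2\le A\,E\min(\rho,\sqrt g)^4\le Ag^{2-\kappa/2}$. Hence survival has probability at most $P[\rho\ge\sqrt g]+P[T\ge g]\le Ag^{-\kappa/2}$.

For (b), the processes $Z^\pm=(Z\pm Z')/2$ are independent. The event forces $|Z^+(g)|\le2+|Z^-(g)|$. It also forces the event $\mathcal E_1$ that $Z$ survives on the first third, and the event $\mathcal E_3$ that the reversal of $Z'$ survives on the last third. Integrating the increment of $Z^+$ over the middle third bounds the probability by
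$$Ag^{-1/2}\,E\big[2+|Z^-(g)|;\ \mathcal E_1\cap\mathcal E_3\big].$$
The constant term in the expectation contributes at most $A/g$. Now $Z^-$ is $\frac12(1-\varrho^2)Z$ plus an independent Brownian motion of variance at most $\varepsilon^2$ per unit time. Optional stopping gives $E[|Z(g/3)|;\mathcal E_1]\le A$. The same holds with $Z'$ on the last third. So the increment of $Z^-$ over each third contributes at most $A\varepsilon g^{-1/2}$. This proves (b).

The first bound in (c) is a bound on the chi-square density. For the second, use the independent vectors $G^\pm=(X\pm X')/2$. Given $G^-$, the difference $\|X\|^2-\|X'\|^2=4\langle G^+,G^-\rangle$ has density at most $A/\|G^-\|$. Given this difference as well, the sum $2\|G^+\|^2+2\|G^-\|^2$ has density at most $A/\sqrt{gL}$. Finally, $E\|G^-\|^{-1}\le A/(\varepsilon\sqrt{gL})$.

In (d), the chi-square density is at least $1/(A\sqrt{gL})$ on the required interval. Given $\|X\|$, the vector $X$ is a rescaled Gaussian vector. So the conditioned walk converges to a Brownian bridge, uniformly in the endpoint. A bridge of duration $g$ between positive levels $u',v'$ stays positive with probability $1-e^{-2u'v'/g}$, which here is at least $1/(Ag)$. ∎

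For $x\in\mathbb R^L$ put $a^-(x)=-\min_kS_k$ and $a^+(x)=S_L+a^-(x)$. Let $b\le s\le\sqrt L/2$. We call $x$ an *$(L,s)$-word* if $a^\pm(x)\in[\sqrt L,2\sqrt L]$ and $x$ is feasible from level $a^-(x)-s$.

Put $h=b/2$. By (3), an $(L,s)$-word started in the window
$$[a^-(x)-s,\ a^-(x)-s+h]\tag{5}$$
saves between $s-h$ and $s$, and ends at level $a^+(x)$.

**Lemma 3** Let $m$ be a multiple of 4 with $\ell=\varepsilon\log m\ge20$, and let $L\ge L_0$. For every density $f$ supported on $(L,s)$-words there is a density $\tilde f$ supported on $(mL,2s-h)$-words with
$$M(\tilde f)\le A_0\,\ell\,\big(1+e^{-\ell/13}M(f)\big)^2,\tag{6}$$
where $A_0$ is an absolute constant.

**Proof:** *Construction.* Split $x\in\mathbb R^{mL}$ into blocks $x^{(1)},\dots,x^{(m)}$ of length $L$. Consider pairs $\Pi=\{p,q\}$ with $m/4<p<q\le3m/4$ and $g=q-p-1\ge\sqrt m$. A *path* is a constant plus the walk. Let $\mathcal E_\Pi$ be the event that the following hold.

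1. The path over the blocks before $p$ that ends at $a^-(x^{(p)})-s$ is nonnegative. It starts at some $u\in[\sqrt{mL},\frac32\sqrt{mL}]$.
2. The path between blocks $p$ and $q$ that starts at $a^+(x^{(p)})$ is nonnegative. It ends in the window (5) of $x^{(q)}$.
3. The path after block $q$ that starts at $a^+(x^{(q)})$ is nonnegative. It ends in $[\sqrt{mL},\frac32\sqrt{mL}]$.

Define
$$F_\Pi(x)=\frac{\sqrt{gL}}h\,f(x^{(p)})f(x^{(q)})\,1_{\mathcal E_\Pi},\qquad F=\sum_\Pi F_\Pi,\qquad \tilde f=\frac{F}{EF(X)}.$$
If $F_\Pi(x)>0$, then $x$ is feasible from $u$ and saves some $s'\in[2s-h,2s]$. By (3), $a^-(x)=u+s'$, and $a^+(x)$ is the final level. So $x$ is an $(mL,2s-h)$-word.

*First moment.* Lemma 2(d),(e) give $EF_\Pi(X)\ge1/(Amg)$. Each integer $g\in[\sqrt m,m/4]$ arises from at least $m/5$ pairs. Hence
$$EF(X)\ge\frac{\log m}{A}=\frac{\ell}{A\varepsilon}.\tag{7}$$

*Second moment.* We bound $E[F_\Pi(X)F_{\Pi'}(X')]$. Call the blocks of $\Pi\cup\Pi'$ *marked* and those of $\Pi\cap\Pi'$ *shared*. Condition on $(X,X')$ in the marked blocks. The other blocks form two outer stretches and at most three inner gaps, of $g_i\ge0$ blocks each.

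We retain two kinds of constraint. First, on a stretch or gap adjoining a block of $\Pi$, the walk of $X$ read away from that block survives. Second, condition 2 confines the increment of this walk between the two blocks of $\Pi$ to an interval of length $h$. We call this the *tie* of $\Pi$. The same constraints hold for $X'$ and $\Pi'$.

Assign each tie to the longest inner gap between its two blocks, taking the leftmost if there are several. That gap has at least $g/4$ blocks. Cut each gap carrying a tie into two arms of $\lfloor g_i/3\rfloor$ blocks and a middle. We integrate the middles first, using Lemma 2(c).

- If the ties go to the same gap, then together with the two prefactors $\sqrt{gL}/h$ they contribute at most $A/\varepsilon$.
- If they go to different gaps, one of these gaps is not between the blocks of the other pair, since otherwise the rule would select the same gap twice. Integrate its middle first and then the other middle. Each tie with its prefactor contributes at most $A$.

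The remaining constraints concern disjoint stretches and are independent. Each arm contributes $Ag_i^{-1/2}$ by Lemma 2(a). Thus a gap with $t\in\{1,2\}$ ties contributes at most $A\varepsilon^{1-t}/g_i$.

If both ends of a gap belong to the same pair, the gap carries a tie. So a gap with $t=0$ has one end in $\Pi$ and the other in $\Pi'$, and neither is shared. By Lemma 2(b) it contributes at most $A(g_i+1)^{-1}(\varepsilon+(g_i+1)^{-1/2})$. In all three cases, the sum over $g_i\le m$ is at most $A\ell\varepsilon^{-t}$.

The two outer stretches contribute $A/m$, which cancels the sum over the position of the first marked block. An unshared marked block contributes $Ef=1$. A shared block contributes $M(f)$. It also adjoins an arm of at least $\sqrt m/16$ blocks on which both walks survive. By Lemma 2(a), this gives a further factor $Am^{-\varepsilon/(4\pi)}\le Ae^{-\ell/13}$.

There are boundedly many ways to interleave $\Pi$ and $\Pi'$, and the values of $t$ add up to two. Therefore
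$$E[F(X)F(X')]\le A\ell^3\varepsilon^{-2}\big(1+e^{-\ell/13}M(f)\big)^2.$$
Dividing by the square of (7) gives (6). ∎

**Theorem 1** For a deterministic periodic harvest, $C>R_{HSU}$ whenever $0<\beta_2<\beta_1\bar Y$. There is an absolute constant $K$ such that, for $0<\beta_2\le\beta_1\bar Y/2$,
$$C-R_{HSU}\ge c\,b^{K\sqrt{1+\mathsf{snr}}}.$$

**Proof:** Let $\ell_0\ge20$ be a large absolute constant. Let $m$ be the least multiple of 4 with $\log m\ge\ell_0\sqrt{1+\mathsf{snr}}$. Then $\ell\ge\ell_0$.

Every $x\in\mathbb R^{L_0}$ with $a^\pm(x)\in[\sqrt{L_0},2\sqrt{L_0}]$ is an $(L_0,b)$-word. Indeed, its total saving from level $a^-(x)-b$ is $b$, so each $\lambda_k\le b$. For large $L_0$, this set has Gaussian probability at least $1/A$ by Donsker's theorem. Its normalized indicator $f_0$ therefore has $M(f_0)\le Ef_0^2\le A$.

Choose $\ell_0$ so that $M(f_0)\le4A_0\ell\le e^{\ell/13}$ for all $\ell\ge\ell_0$. By induction, Lemma 3 gives densities $f_j$ on $(L_j,s_j)$-words with
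$$L_j=L_0m^j,\qquad s_j=\frac{(2^j+1)b}{2},\qquad M(f_j)\le4A_0\ell.$$

Next we make these words concatenable. Write $L=L_j$, and consider three blocks of length $L$. Let $\mathcal E$ be the following event. On the first block, the path from $\sqrt L$ is nonnegative and ends in the window (5) of $x^{(2)}$. On the third block, the path from $a^+(x^{(2)})$ is nonnegative and ends in $[\sqrt L,\sqrt L+h]$.

Put $F=Lh^{-2}f_j(x^{(2)})1_{\mathcal E}$. Lemma 2(d) gives $EF\ge1/A$. Lemma 2(c) then gives $M(F/EF)\le AM(f_j)/\varepsilon^2\le c$.

Each word with $F>0$ is feasible from level $\sqrt L$ and ends at a level at least $\sqrt L$. After a finite initial silence, any sequence of these words can therefore be sent. They form the input alphabet of a memoryless channel. By (3), each has energy at least $3L+s_j-b$. Lemma 1 and the coding theorem give
$$3L\,(C-R_{HSU})\ge\frac{s_j-b}{2(1+\nu^2)}-\log c.$$
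The right side is at least one for some $j$ with $2^j\le c/b$. For this $j$ we have $L\le c\,b^{-\log_2m}$, and $\log_2m\le K\sqrt{1+\mathsf{snr}}$. This proves the bound.

For a fixed $\beta_2>\beta_1\bar Y/2$ we have $b>1$. Run the same construction under the stricter constraint $\lambda_k\le1$, letting $L_0$ and $c$ depend on $\beta_2$. It again gives $C>R_{HSU}$. ∎

Taking $\beta_1=1$ and a constant harvest disproves the conjecture of [1], at every SNR and for arbitrarily small leakage. The buffer empties on a Cantor-like set of times, of dimension $\log2/\log m\asymp(1+\mathsf{snr})^{-1/2}$.

## IV. Upper Bound on the Capacity

In this section we show that frequent emptying is visible in the output. We use the inequality $D(P_{W^n}\|Q^n)\ge E\log F(W^n)$, which holds whenever $F>0$ and $E_QF\le1$.

Put $\tau=\sqrt{2/\mathsf{snr}}\ge\nu$ and
$$V_k=\frac1{\sqrt2(1+\nu^2)}\sum_{i\le k}(y_i+\nu^2-W_i^2).$$
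Let $D_0$ bound $|\sum_{i\in I}(y_i-1)|$ over all intervals $I$ and all $\beta_2\le\beta_1\bar Y/2$. Under $Q$, up to a bounded deterministic term, $V$ is a centered random walk of unit variance whose law does not depend on $\beta_2$.

Divide time into blocks of length $r\ge\max(D_0+1,\tau^{-2})$. Block $p$ is $((p-1)r,pr]$, and $\mu_p$ is the minimum of $V$ on its closure. Fix a feasible input $x$. A block is *occupied* if $B_t=0$ for some $t$ in it. A pair $p<q$ of occupied blocks is *light* if the total saving in blocks $p,\dots,q$ is at most one. Expectations without a subscript are over the noise.

**Lemma 4** Let $(p,q)$ be light, and let $B_t=0$ with $t$ in block $p$ or $q$. Let $\mu$ be the corresponding one of $\mu_p,\mu_q$. Let $I\subset[(p-1)r,qr]$ be an interval of length $k$ containing the closure of that block. Then there are numbers $a_j\ge0$ and a random $\xi\ge0$ with $\|\xi\|_6\le A(\tau+\tau^2)$ such that
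$$a_j-\xi\le\frac{V_j-\mu}{\sqrt k}\le3a_j+\xi\qquad(j\in I).$$
Moreover, $a_j=0$ if $j\ge t$ and $B_j=0$.

**Proof:** Put $D_j=S_j-S_t=B_j-(\Lambda_j-\Lambda_t)\ge-1$. The energy $e_j$ spent between $j$ and $t$ is at most $2k+D_j^+$. We have
$$\sqrt2(1+\nu^2)(V_j-V_t)=D_j+\Delta_j,$$
where $\pm\Delta_j$ is the sum of $2x_iN_i+N_i^2-\nu^2$ between $j$ and $t$. Let $\zeta=\max_{j\in I}(|\Delta_j|-D_j^+/2)\ge0$.

On each side of $t$, the sums of $2x_iN_i$ have the law of $2\nu Z(e_j)$ for a Brownian motion $Z$. Their contribution to $\zeta$ is at most
$$2\nu\sup_{e\le2k}|Z(e)|+\sup_{e\ge0}\big(2\nu|Z(2k+e)-Z(2k)|-e/2\big).$$
The last term has an exponential tail of scale $4\nu^2$. Doob's inequality bounds the first term and the sums of $N_i^2-\nu^2$. Hence $\|\zeta\|_6\le A(\nu+\nu^2)\sqrt k$.

Now $D_j+\Delta_j$ lies in $[D_j^+/2-1-\zeta,\ 3D_j^+/2+\zeta]$. Its minimum over the closed block of $t$ lies in $[-1-\zeta,0]$. Take $a_j=D_j^+/(2\sqrt{2k}(1+\nu^2))$ and $\xi=(1+2\zeta)/\sqrt k$. ∎

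A *test* for a set $\mathcal G$ of lengths is a family of output statistics $\Psi_{p,q}$, $q-p\in\mathcal G$, each depending only on blocks $p,\dots,q$, with the following property. For any marks $p_0<p_1<\cdots$, and any selection of consecutive pairs with lengths in $\mathcal G$, we have $E_Q\exp\sum\Psi_{p_i,p_{i+1}}\le1$.

**Lemma 5** (a) For every $\mathsf{snr}$ there are $\kappa>0$ and $H$ such that, for all large $r$, there is a test for $\{H\}$ with $E\Psi_{p,q}\ge2\kappa$ on light pairs.

(b) There is an absolute constant $K_1$ with the following property. If $\delta=K_1\tau\le1/4$, then for every $T$ and all large $r$ there is a test for $\{4,8,\dots,4T\}$ with
$$E\Psi_{p,q}\ge(1-4\delta)\log(q-p)+\log(1/\tau)-A$$
on light pairs.

The thresholds on $r$ do not depend on $\beta_2$.

**Proof:** (a) Put $v=1-(1+\tau^2)^{-2}\in(0,1)$ and $4\kappa=\frac12(\log(1/v)-1+v)>0$. Define
$$\Psi_{p,q}=\frac12\log\frac1v-\kappa-\frac{1-v}{2v}\cdot\frac{(\mu_q-\mu_p)^2}{(H-1)r}.$$
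Under $Q$, these statistics are independent given the marked blocks. A standard Gaussian $G$ satisfies $E\exp(-\frac{1-v}{2v}(G+z)^2)\le\sqrt v$ for all $z$. The central limit theorem applies uniformly in $z$, so $\Psi$ is a test for large $r$.

Let $t,t'$ be times of zero level in a light pair of blocks. Then $V_{t'}-V_t$ has mean in $[-1,0]$ and variance at most
$$\frac{4\nu^2+2\nu^4}{2(1+\nu^2)^2}(H+2)r\le v(H+2)r.$$
By Lemma 4, $V_t-\mu_p$ and $V_{t'}-\mu_q$ have $L^2$ norm at most $c\sqrt r$. Thus $E\Psi_{p,q}\ge3\kappa-c/\sqrt H$. Take $H$ large.

(b) *A potential.* Take $K_1\ge6$ and write $u=z+\delta$. Define
$$U(z)=\begin{cases}1-4\delta+\tau^2/(2u^4),&u\ge3\tau,\\ -\tau^{-2}-|z|/\tau,&u\le2\tau,\end{cases}$$
with linear interpolation in between. It is continuous and bounded above. We claim that, for the standard Gaussian measure $\mathcal N$ and smooth compactly supported $f$,
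$$\int Uf^2\,d\mathcal N\le\int (f')^2\,d\mathcal N.\tag{8}$$

Let $\chi=1/u+\tau^2/u^3+\delta(u-\frac12)$ for $u\ge2\tau$. Extend it continuously by a constant, which lies in $(0,1/\tau]$. Expand $\int(f'-\chi f)^2d\mathcal N\ge0$ and integrate by parts. This proves (8) with $G=z\chi-\chi'-\chi^2$ in place of $U$.

For $u<2\tau$ we have $G\ge U$ directly. For $u>2\tau$,
$$G=(1-2\delta)\Big(1+\frac{\tau^2}{u^2}\Big)+\delta\Big(u-\frac12\Big)\Big((1-\delta)u-\frac\delta2\Big)-\delta+\frac{\tau^2}{u^4}-\frac{\tau^4}{u^6}.$$
The second term is at least $-\delta/16$. So $G\ge1-4\delta+3\tau^2/(4u^4)\ge U$, and (8) follows.

*The test.* For $q=p+4d$ define
$$\Phi^+_{p,d}=\sum_{k=r+1}^{(d+1)r}\frac1{2k}U\Big(\frac{V_{(p-1)r+k}-\mu_p}{\sqrt k}\Big),\qquad \Phi^-_{q,d}=\sum_{k=r+1}^{(d+1)r}\frac1{2k}U\Big(\frac{V_{qr-k}-\mu_q}{\sqrt k}\Big),$$
$$\Psi_{p,q}=\Phi^+_{p,d}+\Phi^-_{q,d}+\log\frac1\tau-\frac{|\mu_q-\mu_p|}{\tau\sqrt{dr}}-A_1.$$
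We first show that, for large $r$,
$$E_Q\exp(\Phi^-_{p,d}+\Phi^+_{p,d'})\le A\qquad(0\le d,d'\le T).\tag{9}$$
By Donsker's theorem, the left side converges to $E[\phi_d(a)\phi_{d'}(a')]$. Here $a,a'$ are the heights of the two endpoints of a Brownian motion on $[0,1]$ above its minimum, and
$$\phi_d(z)=E\exp\int_1^{d+1}U\Big(\frac{z+Z(t-1)}{\sqrt t}\Big)\frac{dt}{2t}.$$
In the time variable $\log t$, the argument of $U$ is an Ornstein–Uhlenbeck process with Dirichlet form $\frac12\int(f')^2d\mathcal N$. By (8), its Feynman–Kac semigroup with potential $U/2$ is a contraction on $L^2(\mathcal N)$. Hence $\|\phi_d\|_{L^2(\mathcal N)}\le1$.

The Lebesgue density of $(a,a')$ is $\sqrt{2/\pi}\,(a+a')e^{-(a+a')^2/2}$ on the positive quadrant. Relative to $\mathcal N\otimes\mathcal N$ it is at most $\sqrt{8\pi}(a+a')$. The Cauchy–Schwarz inequality gives (9).

Now take a selection of gaps. The increment of $V$ over the middle $2d-1$ blocks of a selected gap enters only that gap's term $|\mu_q-\mu_p|$. Under $Q$ its density is at most $A/\sqrt{dr}$. Integrating it gives a factor $A\tau$, which cancels the factor $1/\tau$. What remains is a product of independent factors as in (9), at most two per selected gap. So $\Psi$ is a test for a large absolute $A_1$.

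*Its mean on light pairs.* Let $z$ be the argument of $U$ in the $k$th term of $\Phi^+_{p,d}$ or $\Phi^-_{q,d}$. By Lemma 4, $z\in[a-\xi,3a+\xi]$ with $a\ge0$ deterministic and $\|\xi\|_6\le A\tau$. Put $w=a+\delta\ge K_1\tau$.

If $\xi\le w/2$, then $3\tau\le u\le4w$, and so $U(z)-(1-4\delta)\ge\tau^2/(512w^4)$. In every case $U(z)-(1-4\delta)\ge-2\tau^{-2}-\xi/\tau$. By the Markov and Hölder inequalities, $P[\xi>w/2]\le A/K_1^6$ and
$$E[2\tau^{-2}+\xi/\tau;\ \xi>w/2]\le A\tau^{-2}\Big(\frac\tau w\Big)^5\le\frac A{K_1}\cdot\frac{\tau^2}{w^4}.$$
For a large absolute $K_1$ we obtain $EU(z)\ge1-4\delta$. Summing over $k$ gives $E\Phi^\pm\ge\frac12(1-4\delta)\log d-\frac12$.

Finally, Lemma 4 with $t$ in block $p$ and $I=[(p-1)r,qr]$ gives $E|\mu_q-\mu_p|\le A\tau\sqrt{dr}$. This proves (b). ∎

**Theorem 2** For a deterministic periodic harvest there is $\gamma>1$, with $\gamma\ge\sqrt{1+\mathsf{snr}}/K$ for an absolute constant $K$, such that for $0<\beta_2\le\beta_1\bar Y/2$,
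$$C-R_{HSU}\le c\,b^\gamma.$$

**Proof:** Since $C-R_{HSU}\le b/2$, we may assume that $b$ is small. We will choose $\alpha,\eta\in(0,1)$ and a test, independently of $\beta_2$. Let $r_0$ be a threshold for that test in Lemma 5. Let $J$ be the largest integer with $br_02^{\alpha J}\le\eta$. Divide time into *frames* of length $L=r_02^J$, which is comparable to $b^{-1/\alpha}$.

*Reduction to one frame.* It suffices to find a function $F$ of the outputs in a frame with $E_QF\le1$ and
$$E\log F\ge\Lambda-\log(cL^2)\tag{10}$$
for every feasible input, where $\Lambda$ is the saving in the frame. Indeed, multiplying $F$ over frames gives $D(P_{W^n}\|Q^n)\ge E\Lambda_n-(n/L)\log(cL^2)$ for any code, padded with zeros to whole frames. Then (3), (4) and Fano's inequality give
$$C-R_{HSU}\le\frac{\log(cL^2)}L\le c\,b^{1/\alpha}\log\frac2b.\tag{11}$$

*Choice of scale.* Let $m_j$ count the occupied blocks of length $r_02^j$ in the frame, for $0\le j\le J$. Choose $j$ to maximize $2^{\alpha j}m_j$, and put $m=m_j$. Then
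$$m_{j+i}\le2^{-\alpha i}m\quad(0\le i\le J-j),\qquad \Lambda\le br_0m_0\le\eta m.\tag{12}$$

Mark any subset of the occupied blocks at scale $j$. A *gap* is a pair $p<q$ of consecutive marks, and its length is $g=q-p$. At most $2\Lambda\le2\eta m$ gaps are not light. The ends of a gap with $g\ge2^i$ lie in different blocks of scale $j+i$. So by (12), at most $2mz^{-\alpha}$ gaps have $g\ge z$. Hence, for $\theta\le1$, any set of at most $\theta m$ gaps satisfies
$$\sum\log g\le m\int_1^\infty\min(\theta,2z^{-\alpha})\frac{dz}z=\frac{\theta m}\alpha\log\frac{2e}\theta.\tag{13}$$

*The function $F$.* Since $F$ cannot depend on the input, we mix over all *patterns*. A pattern consists of a scale, a nonempty set of marked blocks, and a label, tested or untested, for each gap. Tested gaps must have lengths in $\mathcal G$.

Fix $\omega\in(0,1)$ and weights $w(g)$ with $\sum_{g\in\mathcal G}w(g)\le1-\omega$. A tested gap has weight $w(g)$, and an untested gap has weight $\omega/(2g^2)$. The weight of a pattern is $1/(2L^2)$ times the product of its gap weights. There are at most $2L$ choices of the scale and first mark, and at most $L$ choices of the number of gaps. So the weights sum to at most one. Put
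$$F=\sum_{\text{patterns}}\text{weight}\cdot\exp\sum_{\text{tested}}\Psi.$$
Then $E_QF\le1$. Also $F\ge1/(2L^2)$, so (10) holds when $\Lambda\le1$. We may therefore assume $m\ge1$.

Take a pattern of occupied blocks at scale $j$ with at most $\theta m$ untested gaps. By (13),
$$E\log F\ge\sum_{\text{tested}}\big(E\Psi+\log w(g)\big)-m\Gamma(\theta)-\log(2L^2),\tag{14}$$
where $\Gamma(\theta)=\theta\big(\frac2\alpha\log\frac{2e}\theta+\log\frac2\omega\big)$ tends to zero with $\theta$.

*Any SNR.* Use Lemma 5(a) with $w(H)=1-\omega=e^{-\kappa}$. Choose $\theta$ so that $\kappa\theta+\Gamma(\theta)\le\kappa/(2H)$ for all $\alpha\ge1/2$. Choose $i$ large, and then $\alpha\in[1/2,1)$ close to one, so that
$$2^{-\alpha i}+2^{(1-\alpha)i}-1\le\theta/2.$$
Put $\eta=\min(\theta/4,\kappa/(2H),2^{-i})$. If $j+i>J$, then $m\le2^i$ and $\Lambda\le1$, and we are done.

Otherwise consider the maximal runs of occupied blocks at scale $j$. Each run begins either at the start of an occupied block of scale $j+i$, or just after an unoccupied block inside one. By (12), the number of runs is at most $m_{j+i}+2^im_{j+i}-m\le\theta m/2$.

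In each run, mark the first block and every $H$th block after it. Test the light gaps within runs. At least $m/H-\theta m$ gaps are tested, and at most $\theta m$ are untested. By (14),
$$E\log F\ge\frac{\kappa m}{2H}-\log(2L^2).$$
With (12) this gives (10). By (11), any $\gamma\in(1,1/\alpha)$ is admissible.

*High SNR.* Let $K_2\ge4K_1$ be a large absolute constant, and suppose that $\alpha=K_2\tau\le1/4$. Use Lemma 5(b) with $\omega=1/2$ and $w(g)=\alpha g^{-1-\alpha}/4$. Choose $\theta\le1/8$ with $\Gamma(\theta)\le1$. Then choose $T$ and $\eta$ with $2T^{-\alpha}+2\eta\le\theta$.

Mark the occupied blocks in the most frequent residue class modulo 4. Test the light gaps of length at most $4T$. At most $\theta m$ gaps are untested, and between $m/8-1$ and $m$ are tested. Each tested gap satisfies
$$E\Psi+\log w(g)\ge\log K_2-A-2\alpha\log g.$$
By (13) with $\theta=1$, the terms $2\alpha\log g$ sum to at most $4m$. Thus (14) gives
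$$E\log F\ge(m/8-1)\log K_2-Am-\log(2L^2),$$
where $A$ does not depend on $K_2$. For large $K_2$ this is at least $m-\log(2K_2L^2)$, and (10) follows. By (11), we may take
$$\gamma=\frac1{2\alpha}=\frac{\sqrt{\mathsf{snr}}}{2\sqrt2K_2}\ge2.$$

If instead $K_2\tau>1/4$, then $\mathsf{snr}<32K_2^2$. The exponent $\gamma>1$ from the previous case is then at least $\sqrt{1+\mathsf{snr}}/K$ for an absolute $K$. ∎

Theorems 1 and 2 together prove (1). In particular, $C=R_{HSU}+o(\beta_2^n)$ as $\beta_2\to0$ whenever $\mathsf{snr}\ge K^2n^2$, and this fails whenever $n\ge K\sqrt{1+\mathsf{snr}}$.

## V. Conclusions

For a deterministic periodic harvest, subtracting the leakage from the mean stored power does not give the capacity. The node gains by emptying its buffer on a sparse set of times that the noise conceals. For small leakage the best gain lies between two powers of the leakage, with exponents of order $\sqrt{1+\mathsf{snr}}$. So the rate of [1] is never optimal in this setting, but it is asymptotically very accurate.

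We have not optimized the constants, and we have not shown that $\log(C-R_{HSU})/\log\beta_2$ converges. Random harvests, and the HUS architecture with $\beta_1<1$, are not covered.
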